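# Oracle-Free Risk Bounds for Linear Autoencoders Need exp(Θ(n^{1/3})) Users

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound of Guo, Jin, Li and Zhou for linear autoencoders (LAEs) takes the population co-occurrence matrix as an input. We determine how many users it takes to replace this oracle. On $n$ items the answer is $\exp(\Theta(n^{1/3}))$, for any bounding method. We construct two populations with identical item popularities, at total variation distance $\exp(-\Omega(n^{1/3}))$. On one, an LAE nearly attains the smallest risk that the hold-out protocol allows. On the other, no LAE is appreciably better than the zero matrix. We then show that the best slack achievable from $m$ users is $\exp(-\Theta(\sqrt{\ln^3 m/n}))$ when $n^{1/3}\lesssim\ln m\lesssim n$. Finally, if popularities are known and histories contain at most $k\le n^{2/3}$ items, the required number of users is $n\exp(\Theta(\sqrt k)-\Theta(\ln n/\sqrt k))$.

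## 1 Introduction

LAEs such as EASE [2] and EDLAE [3] predict the hidden part of a user's history by multiplying the visible part by an $n\times n$ matrix. Guo et al. [1] formulated their evaluation as multivariate regression under a relaxed mean squared error. Building on [4, 5], they obtained a PAC-Bayes bound for this loss and computed it on large datasets.

Their algorithm needs the population matrix $\Sigma_{hh}=\mathbb E[hh^T]$ of the user history $h$. They identify this as a limitation, and argue informally that an unbounded loss makes such an oracle unavoidable [1, Appendix E.1]. Given $\Sigma_{hh}$, the risk of every LAE can be computed exactly. The main improvement to hope for is therefore a comparably tight bound that uses only data. We ask how much data it would need. Three features make this question specific to LAEs.

**Coupled Inputs and Targets**: Standard lower bounds for regression choose the scale of the inputs and the values of the labels freely [6, 7]. Here both are binary, and they are complementary random parts of one history.

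**Regularization by the Mask**: After normalization by popularity, the input correlation matrix has condition number $O(n)$ for every population. This suggests that polynomially many users should suffice.

**Rare Items**: A very rare item contributes almost nothing as a target. As an input it can still be essential, because it can cancel errors that other items cause on rare users.

We show that the third effect is exponentially strong, and that the second limits its exponent to $n^{1/3}$. Our contributions are as follows.

- (Section 3) We construct a population with a nearly perfect LAE on which every valid bound from $\exp(o(n^{1/3}))$ users is essentially vacuous (Theorem 3.2). This holds even if the diagonal of $\Sigma_{hh}$ is given and the mean history length is bounded.
- (Section 4) We prove that every population has a near-optimal LAE of norm $\exp(O(n^{1/3}))$ (Lemma 4.1). This yields an oracle-free bound whose rate is optimal up to the constant in the exponent (Theorem 4.3).
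- (Section 5) We determine the effect of the maximum history length $k$ when popularities are known (Theorem 5.1). The sample size passes from sublinear to superlinear at $k\asymp\ln n$, and is polynomial exactly when $k=O(\ln^2n)$.

Appendix A contains the proofs. Appendix B discusses earlier work, and Appendix C gives conclusions and limitations.

## 2 Preliminaries

**Notation**: We identify a history $h\in\{0,1\}^n$ with its set of items. A *population* is a distribution on nonempty histories. The class $\mathcal P_{n,k}$ consists of the populations whose histories have at most $k$ items, so $\mathcal P_{n,n}$ contains all populations.

Write $\Sigma=\Sigma_{hh}$. The *popularity* of item $j$ is $d_j=\Sigma_{jj}$, and $D=\operatorname{diag}(d_1,\dots,d_n)$. Items with $d_j=0$ are deleted whenever we divide by popularities.

We fix $p\in(0,1)$ and put $q=1-p$. Positive constants $c,C$ depend only on $p$ and, where it appears, on $\epsilon$.

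**Relaxed Mean Squared Error [1]**: Each item of $h$ goes independently to the input $x$ with probability $p$, and otherwise to the target $y$. The true risk is $R^{\rm true}(W)=\mathbb E\|y-Wx\|^2$, and $R^{\rm emp}(W)$ is the average loss on $m$ i.i.d. users. Let $\Sigma_{xx}=\mathbb E[xx^T]$ and $\Sigma_{xy}=\mathbb E[xy^T]$. On $\mathcal P_{n,k}$,

$$\Sigma_{xx}=p^2\Sigma+pqD,\qquad \Sigma_{xy}=pq(\Sigma-D),\qquad pqD\preceq\Sigma_{xx}\preceq kD. \tag{1}$$

The identities are [1, Lemma 4.4], and the last inequality follows from Cauchy–Schwarz. The zero matrix has risk $R^{\rm zero}=q\sum_jd_j\ge q$. Risks are linear in the population, so we also use them for unnormalized measures.

**Model Classes**: Let $\mathcal W$ be either the zero-diagonal matrices or all $n\times n$ matrices. Every result holds for both choices. Let $W^*$ minimize the true risk over $\mathcal W$, with value $R^*$. The minimization separates over rows. Put $\|W\|_x^2=\operatorname{tr}(W\Sigma_{xx}W^T)$ and $\|W\|_D^2=\operatorname{tr}(WDW^T)$. For $W\in\mathcal W$,

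$$R^{\rm true}(W)-R^*=\|W-W^*\|_x^2,\qquad \|W^*\|_x^2=R^{\rm zero}-R^*. \tag{2}$$

With a zero diagonal, the prediction for item $i$ cannot depend on the mask of item $i$, so row $i$ has risk at least $pqd_i$. Hence

$$\vartheta R^{\rm zero}\le R^*\le R^{\rm zero},$$

where $\vartheta=p$ for the zero-diagonal class and $\vartheta=0$ for the unconstrained class.

**Certificates**: A *certificate* is a possibly randomized statistic $U$ of the $m$ users. It has *slack* $\epsilon$ on a class of populations if every population in the class satisfies

$$\Pr\left(R^*\le U\le R^*+\epsilon R^{\rm zero}\right)\ge 0.9 .$$

Any upper bound on $\mathbb E_{W\sim\rho}R^{\rm true}(W)$, for any posterior $\rho$ on $\mathcal W$, also bounds $R^*$. Our lower bounds therefore cover every prior, posterior and PAC-Bayes inequality. Users spent on training the prior are counted in $m$.

## 3 Lower Bound for Oracle-Free Certificates

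### 3.1 The Construction

Fix $\epsilon\in(0,1/2)$ and define the constants

$$r_0=\Big\lceil\frac{16}{pq\epsilon}\Big\rceil,\quad r=\Big\lceil\frac{3(r_0+5)}{\epsilon}\Big\rceil,\quad N=\Big\lceil\frac{3r^2}{\epsilon}\Big\rceil,\quad M=\Big\lceil\frac{6r_0^2}{p^2\epsilon}\Big\rceil .$$

For an integer $J\ge1$, let $b=MJ^2$. The items are a set $A$ of $N$ *main items*, a dummy item $u$, and a separate *chain* for each $r$-subset $S\subset A$. The chain of $S$ consists of disjoint levels $V_{S,0},\dots,V_{S,J}$, each with $2b$ items.

Every user first draws $S$ uniformly. The history then depends on the kind of user.

| Kind | History |
|---|---|
| Ordinary, $\mathcal O$ | $S$ and a uniform $r_0$-subset of $V_{S,0}$ |
| Link, $\mathcal L_j$, $0\le j<J$ | $V_{S,j}$ and a uniform $b$-subset of $V_{S,j+1}$ |
| Terminal, $\mathcal T_0$ | $u$ and one uniform item of $V_{S,J}$ |
| Terminal, $\mathcal T_1$ | $\{u\}\cup V_{S,J}$ with probability $1/(2b)$, otherwise $\{u\}$ |

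For $t\in[0,1]$, let $\mathcal M_t$ be the normalization of

$$\mu_t=\mathcal O+\frac1{bJ}\sum_{j<J}4^{-j}\mathcal L_j+4^{-J}\big((1-t)\mathcal T_0+t\mathcal T_1\big). \tag{3}$$

Suppose the row of a main item gives weight $(-2)^j\phi_j$ to each item of $V_{S,j}$. On a link user of this chain its target is zero. Its prediction has mean $2pb(-2)^j(\phi_j-\phi_{j+1})$ and variance $pqb4^j(2\phi_j^2+4\phi_{j+1}^2)$. Given $S$, the link users in (3) therefore add

$$\mathcal Q(\phi)=\frac1J\sum_{j<J}\Big[4p^2b(\phi_j-\phi_{j+1})^2+pq(2\phi_j^2+4\phi_{j+1}^2)\Big] \tag{4}$$

to the risk of that row.

Predicting the main items requires $\phi_0\neq0$. By (4), keeping $\phi$ constant is cheap, while bringing it to zero is expensive once $b\gg J^2$. A useful model must thus place weights of order $2^J$ on the last level, where the terminal users decide whether they are affordable. The construction uses about $bJ\asymp J^3$ items, which explains the exponent $1/3$.

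**Lemma 3.1.** *There is $C_0=C_0(p,\epsilon)$ such that the following hold for every $J\ge1$.*

*(a) $\mathcal M_t$ has at most $(C_0J)^3$ items, maximum history length at most $(C_0J)^2$, and mean history length at most $C_0$. Its popularities do not depend on $t$, and $\mathrm{TV}(\mathcal M_0,\mathcal M_1)\le4^{-J}$.*

*(b) If $t=0$, then $R^*\le(\vartheta+\epsilon)R^{\rm zero}$.*

*(c) If $t\ge J^{-2}$, then $R^*\ge(1-\epsilon)R^{\rm zero}$.*

### 3.2 The Lower Bound

**Theorem 3.2.** *Fix $\epsilon\in(0,1/2)$. For all large $n$ there are $\mathcal M_0,\mathcal M_1\in\mathcal P_{n,n}$, with equal popularities and mean history length at most $C$, such that*

$$\mathrm{TV}(\mathcal M_0,\mathcal M_1)\le e^{-cn^{1/3}},\qquad R^*(\mathcal M_0)\le(\vartheta+\epsilon)R^{\rm zero},\qquad R^*(\mathcal M_1)\ge(1-\epsilon)R^{\rm zero}.$$

*Moreover:*

*(a) Let $U$ be computed from $m$ users and the exact popularities, with $\Pr(U\ge R^*)\ge1-\delta$ for every population. Under $\mathcal M_0$,*

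$$\Pr\big(U\ge(1-\epsilon)R^{\rm zero}\big)\ge1-\delta-me^{-cn^{1/3}}.$$

*(b) Every $W\in\mathcal W$ with risk at most $(1-2\epsilon)R^{\rm zero}$ under $\mathcal M_0$ has $\|W\|_F\ge e^{cn^{1/3}}$. Its risk under $\mathcal M_1$ is at least $cn^{2/3}R^{\rm zero}$.*

The two values of $R^*$ lie at opposite ends of its possible range. Part (b) extends the obstruction to training. A method that uses $\exp(o(n^{1/3}))$ users and finds a useful model on $\mathcal M_0$ returns, with almost the same probability, a model far worse than zero on $\mathcal M_1$.

## 4 The Optimal Oracle-Free Bound

### 4.1 Near-Optimal Models with Bounded Weights

The next lemma shows that no population forces substantially larger weights than our construction. Its proof sorts items by log-popularity and tapers $W^*$ to zero, changing the taper only at scales that contain few items.

**Lemma 4.1.** *Let $0<J\le n$ and $\sigma=\frac1{26}\sqrt{pqJ/n}$. Every population on $n$ items admits $W\in\mathcal W$ with*

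$$R^{\rm true}(W)-R^*\le\frac{6R^{\rm zero}}{(e^{\sigma J}-1)^2},\qquad \|W\|_F^2\le\frac{n^2e^{2J}}{pq}R^{\rm zero}.$$

### 4.2 The Bound and Its Convergence Rate

A second-moment bound now suffices.

**Proposition 4.2.** *Let $\tau=n/\sqrt{m\delta}$. With probability at least $1-\delta$, all matrices $W$ satisfy*

$$|R^{\rm true}(W)-R^{\rm emp}(W)|\le\tau(n+\|W\|_F^2).$$

This inequality can be averaged over any posterior. Taking $\delta=0.1$ and minimizing gives the certificate

$$U=\min_{W\in\mathcal W}\ R^{\rm emp}(W)+\tau(n+\|W\|_F^2). \tag{5}$$

Computing it is a ridge regression, and it also bounds the risk of the minimizer.

Let $\mathcal E(n,m)$ be the infimal slack of a certificate on $\mathcal P_{n,n}$ that uses $m$ users and no oracle.

**Theorem 4.3.** *If $Cn^{1/3}\le\ln m\le cn$, then*

$$\exp\Big(-C\sqrt{\ln^3m/n}\Big)\le\mathcal E(n,m)\le\exp\Big(-c\sqrt{\ln^3m/n}\Big).$$

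*The certificate (5) attains the upper bound.*

By Theorems 3.2 and 4.3, every fixed slack $\epsilon\in(0,1-\vartheta)$ has sample complexity $\exp(\Theta(n^{1/3}))$. Also, for fixed $a>0$ and $m$ in the above range, slack $m^{-a}$ is impossible until $\ln m=\Omega(n)$.

## 5 Short Histories and Known Popularities

Item counts may be available when co-occurrence counts are not. Let $m^*(n,k,\epsilon)$ be the least number of users for which a certificate, given the exact popularities, has slack $\epsilon$ on $\mathcal P_{n,k}$.

**Theorem 5.1.** *Fix $\epsilon\in(0,1-\vartheta)$ and put $K=\min\{\sqrt k,n^{1/3}\}$. If $K\ge C$, then*

$$e^{cK}\,n^{1-C/K}\le m^*(n,k,\epsilon)\le e^{CK}\,n^{1-c/K}.$$

*Without the popularities, (5) has slack $\epsilon$ on $\mathcal P_{n,k}$ once $m\ge n^4e^{CK}$.*

Thus $m^*=o(n)$ when $k$ is at most a small multiple of $\ln n$, and $m^*/n\to\infty$ when $k$ is at least a large multiple of $\ln n$. With or without the popularities, polynomially many users suffice if and only if $k=O(\ln^2n)$.

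## A Proofs of Theorems, Lemmas, and Propositions

*Proof of Lemma 3.1*:

(a) There are $N+1+2b(J+1)\binom Nr$ items, and each history has at most $\max\{3b,r+r_0\}$ of them. The laws $\mathcal T_0$ and $\mathcal T_1$ have the same item marginals. The mass of $\mu_t$ is at least one and does not depend on $t$. This gives the claims on popularities and total variation.

Under $\mu_t$, the main items have total popularity $r$. The other items have total popularity at most $r_0+4/J+2\cdot4^{-J}\le r_0+5$. This bounds the mean length, and gives

$$qr\le R^{\rm zero}\le q(r+r_0+5). \tag{6}$$

Since $R^*/R^{\rm zero}$ is invariant under scaling, we work with $\mu_t$ in (b) and (c).

(b) For each $S$ and $i\in S$, let row $i$ give weight $\alpha(-2)^j$ to every item of $V_{S,j}$. In the zero-diagonal class take $\alpha=q/(pr_0)$. In the unconstrained class take $\alpha=1/(pr_0)$, and also set $W_{ii}=-1$ for $i\in A$. All other entries are zero.

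Given $S$, the only main rows that incur loss are the $r$ rows in $S$. On ordinary users, each has a centered residual with variance $\vartheta q+pqr_0\alpha^2$. Link users add $6pq\alpha^2$ by (4), and terminal users add $p\alpha^2$. The main rows therefore have total risk at most

$$r\big(\vartheta q+p\alpha^2(r_0+7)\big)\le r\Big(\vartheta q+\frac8{pr_0}\Big).$$

The other rows have total risk at most $q(r_0+5)$. By (6),

$$\frac{R^*}{R^{\rm zero}}\le\vartheta+\frac8{pqr_0}+\frac{r_0+5}r\le\vartheta+\epsilon .$$

(c) It suffices to treat the unconstrained class. Fix $i\in A$ and let $w$ be row $i$. Its risk is convex and invariant under permutations within each level. By averaging, we may assume that $w$ equals $(-2)^j\phi_{S,j}$ on $V_{S,j}$.

Given $S$, (4) and Cauchy–Schwarz show that link users contribute at least $4p^2M(\phi_{S,0}-\phi_{S,J})^2$. For $\mathcal T_1$, bound each second moment below by the squared mean. Since $tb\ge M$, terminal users contribute at least

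$$t4^{-J}\frac{p^2}{2b}\Big[\big(w_u+2b(-2)^J\phi_{S,J}\big)^2+w_u^2\Big]\ge tp^2b\,\phi_{S,J}^2\ge p^2M\phi_{S,J}^2 .$$

The two contributions sum to at least $\frac12p^2M\phi_{S,0}^2$.

On an ordinary user the residual is $\xi-\phi_{S,0}Z$. Here $\xi=y_i-\sum_{j\in A}w_jx_j$, and $Z\le r_0$ counts the input items in $V_{S,0}$. Put $\Lambda=p^2M/(2r_0^2)\ge3/\epsilon$. The risk of the row is at least

$$\mathbb E_{\mathcal O}\big[(\xi-\phi_{S,0}Z)^2+\Lambda(\phi_{S,0}Z)^2\big]\ge\frac{\Lambda}{1+\Lambda}\,\mathbb E_{\mathcal O}[\xi^2].$$

Restricted to $A$, an ordinary history is a uniform $r$-subset. Its popularities equal $d=r/N$, and its pair probabilities are at most $d^2$. By (1),

$$\mathbb E_{\mathcal O}[\xi^2]\ge qd-\frac{N(pqd^2)^2}{pqd}\ge qd\Big(1-\frac{r^2}N\Big).$$

Summing over $i\in A$ and using (6) gives $R^*/R^{\rm zero}\ge(1-\epsilon/3)^3\ge1-\epsilon$. ∎

*Proof of Theorem 3.2*:

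Apply Lemma 3.1 with $J=\lfloor n^{1/3}/C_0\rfloor$, leaving the remaining items unused. For (a), the event has probability at least $1-\delta$ under $\mathcal M_1$. The popularities agree, and the two sample laws are within total variation $m4^{-J}$.

For (b), write $R_t$ for the risk under $\mathcal M_t$. At $t=J^{-2}$, Lemma 3.1(c) gives

$$(1-t)R_0(W)+tR_1(W)\ge(1-\epsilon)R^{\rm zero}.$$

Hence $R_1(W)\ge\epsilon J^2R^{\rm zero}$. The loss of $W$ never exceeds $2n(1+\|W\|_F^2)$. Using Lemma 3.1(c) at $t=1$,

$$\epsilon q\le R_1(W)-R_0(W)\le4^{-J}\cdot2n(1+\|W\|_F^2),$$

which gives the norm bound. ∎

*Proof of Lemma 4.1*:

Put $z_j=-\ln(n^2d_j)$ and $\nu(z)=\sum_je^{-|z-z_j|/16}$. Since $\int\nu\le32n$, the compact set

$$G=\{z\in[0,2J]:\nu(z)\le32n/J\}$$

has Lebesgue measure $|G|\ge J$. Define

$$\psi_j=\sigma\,|G\cap(-\infty,z_j]|,\qquad f_j=e^{\psi_j}-1,\qquad E_{jl}=\frac{\Sigma_{jl}}{\sqrt{d_jd_l}}\big(\cosh(\psi_j-\psi_l)-1\big).$$

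We first show that $\|E\|_{\rm op}\le pq/4$. Fix $j$, and let $z^*$ be a point of $G$ nearest to $z_j$. Write $\Delta=|z_j-z_l|$. If $E_{jl}\ne0$, then $G$ meets the interval between $z_j$ and $z_l$, so $|z_l-z^*|\le2\Delta$.

We have $\Sigma_{jl}\le\min\{d_j,d_l\}$, $\sigma\le1/8$ and $\Delta^2e^{-\Delta/4}\le9$. Therefore

$$E_{jl}\le e^{-\Delta/2}\cdot\tfrac12\sigma^2\Delta^2e^{\sigma\Delta}\le5\sigma^2e^{-\Delta/8}\le5\sigma^2e^{-|z_l-z^*|/16}.$$

Row $j$ of $E$ thus sums to at most $5\sigma^2\nu(z^*)\le160\sigma^2n/J\le pq/4$. Since $E$ is symmetric and nonnegative, the claim follows.

Let $F=\operatorname{diag}(f_j)$ and $X=\|W^*F\|_x^2$. Let $w$ be row $i$ of $W^*$, written as a column. Expanding gives

$$(Fw)^T\Sigma_{xx}Fw=(F^2w)^T\Sigma_{xx}w-\tfrac12\sum_{j,l}(\Sigma_{xx})_{jl}w_jw_l(f_j-f_l)^2. \tag{7}$$

Note that $\frac12(f_j-f_l)^2=e^{\psi_j+\psi_l}(\cosh(\psi_j-\psi_l)-1)$, and that $0\le\Sigma_{xx}\le\Sigma$ entrywise. So the last term of (7) has absolute value at most

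$$\frac{pq}4\sum_jd_je^{2\psi_j}w_j^2\le\frac{pq}2\sum_jd_j(1+f_j^2)w_j^2 .$$

By (1) and (2), these bounds sum over the rows to at most $(R^{\rm zero}+X)/2$.

The vector $F^2w$ is an admissible choice for row $i$. By the normal equations, the first term on the right of (7) equals $\sum_jf_j^2w_j(\Sigma_{xy})_{ji}$. We have $(\Sigma_{xy})_{ji}\le pqd_j$. Also $f_j^2d_j\le n^{-2}$, because $f_j=0$ for $z_j\le0$ and $f_j^2\le e^{z_j}$ otherwise. By Cauchy–Schwarz, these terms sum over the rows to at most

$$pq\,\|W^*F\|_D\le\sqrt{pqX}\le X/4+pq .$$

Since $pq\le R^{\rm zero}$, summing (7) over the rows gives $X\le6R^{\rm zero}$.

Finally, set $W=W^*\big(I-F/(e^{\sigma|G|}-1)\big)\in\mathcal W$. By (2), its excess risk is $X/(e^{\sigma|G|}-1)^2$. Each column of $W^*$ has been multiplied by a number in $[0,1]$, which is zero if $d_j\le n^{-2}e^{-2J}$. Hence

$$\|W\|_F^2\le n^2e^{2J}\|W^*\|_D^2\le n^2e^{2J}R^{\rm zero}/(pq).\qquad∎$$

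*Proof of Proposition 4.2*:

Let $Z$ and $\widehat Z$ be the true and empirical second-moment matrices of the stacked vector $(y,x)$. This vector has squared norm at most $n$, so $\mathbb E\|\widehat Z-Z\|_F^2\le n^2/m$. Thus $\|\widehat Z-Z\|_F\le\tau$ with probability at least $1-\delta$.

With $V=[I,-W]$, the difference of the two risks is $\langle V^TV,\widehat Z-Z\rangle$. The result follows from $\|V^TV\|_F\le n+\|W\|_F^2$. ∎

*Proof of Theorem 4.3*:

Write $\Xi=\sqrt{\ln^3m/n}$. In the stated range, $\Xi$ exceeds a large constant and $\Xi\le\ln m$.

**Upper bound.** On the event of Proposition 4.2, every $W\in\mathcal W$ satisfies

$$R^*\le U\le R^{\rm true}(W)+2\tau(n+\|W\|_F^2). \tag{8}$$

Apply Lemma 4.1 with $J=\frac18\ln m$, so that $\sigma J$ is a constant multiple of $\Xi$. The slack is at most $6(e^{\sigma J}-1)^{-2}+Cn^3m^{-1/4}$. Since $n^3\le m^{1/8}$ in this range, the slack is at most $e^{-c\Xi}$.

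**Lower bound.** Take $J=\lceil\ln m\rceil$ and $b=\lfloor n/(5J)\rfloor$. Use the ordinary and link users of Section 3.1 with this $b$ and with $N=r=r_0=1$. There is one main item and one chain, for a total of at most $n$ items.

Let $\mathcal S$ be the law of a uniform singleton from the last level. For $s\in\{1,2\}$, put

$$\nu_s=\mathcal O+\frac1{bJ}\sum_{j<J}4^{-j}\mathcal L_j+s4^{-J}\mathcal S .$$

Symmetrize the row of the main item as before, and optimize its diagonal weight if one is allowed. Its risk becomes

$$F_s(\phi)=q-2pq\phi_0+a\phi_0^2+\mathcal Q(\phi)+sp\phi_J^2,$$

where $a=p$ in the zero-diagonal class and $a=p-p^3$ otherwise.

From now on let $\phi$ minimize $F_1$. For any $\phi'$, we have $F_1(\phi')-F_1(\phi)\ge p(\phi'_J-\phi_J)^2$. Hence $\min F_2-\min F_1\ge p\phi_J^2/2$. The optimal risks of the other rows are nondecreasing in $s$, so

$$R^*(\nu_2)-R^*(\nu_1)\ge p\phi_J^2/2. \tag{9}$$

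The minimum of $F_1$ is $q-pq\phi_0$. The constant vector with entries $q/8$ has value at most $q-pq^2/8$. Thus $\phi_0\ge q/8$.

Put $\kappa^2=3q/(2pb)$ and $\Delta_j=\phi_{j-1}-\phi_j$. Stationarity of $F_1$ gives

$$\Delta_j=\Delta_{j+1}+\kappa^2\phi_j\quad(0<j<J),\qquad \Delta_J=\frac{\kappa^2(4q+J)}{6q}\phi_J .$$

Let $Y_j=|\phi_j|+|\Delta_j|/\kappa$. These equations imply

$$Y_J\le(1+\kappa J/q)|\phi_J|,\qquad Y_{j-1}\le(1+\kappa)^2Y_j\quad(2\le j\le J),\qquad |\phi_0|\le(1+\kappa)Y_1 .$$

Therefore $|\phi_J|\ge\frac q8e^{-3\kappa J/q}$.

The masses of $\nu_1$ and $\nu_2$ lie in $[1,3]$ and differ by $4^{-J}$. Both measures have $R^{\rm zero}\le7$. By (9), the optimal risks of the two normalized populations differ by at least

$$\frac{pq^2}{384}e^{-6\kappa J/q}-7\cdot4^{-J}.$$

In the stated range, $J$ is large, $6\kappa/q\le1$ and $\kappa J\le C\Xi$. So the difference is at least $e^{-C\Xi}$, after enlarging $C$.

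The two sample laws are within total variation $m4^{-J}\le0.1$. For a certificate with slack $\epsilon$, the success events under the two populations must then intersect. This forces $7\epsilon\ge e^{-C\Xi}$. ∎

*Proof of Theorem 5.1*:

**Lower bound.** Let $\epsilon'=(1-\vartheta-\epsilon)/5$ and $\eta=\epsilon'/10$. Apply Lemma 3.1 with accuracy $\epsilon'$ and $J=\lfloor K/C_0\rfloor$. Put $\ell=\lfloor J\sqrt{\eta/2}\rfloor$.

The Markov brothers' inequality states that $\|f'\|_\infty\le2\ell^2\|f\|_\infty$ on $[0,1]$ for polynomials of degree at most $\ell$. Hence $|f(J^{-2})-f(0)|\le\eta\|f\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[0,1]$, of norm at most $\eta$, with $\int f\,d\zeta=f(J^{-2})-f(0)$ for all such $f$.

Normalize $\delta_0+\zeta^+$ and $\delta_{J^{-2}}+\zeta^-$ to probability measures $\pi_0$ and $\pi_1$. They have the same first $\ell$ moments. They give mass at least $1-\eta$ to $0$ and to $J^{-2}$, respectively.

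Take $B=\lfloor n/K^3\rfloor\ge1$ copies of the construction on disjoint items. Draw their parameters $t_1,\dots,t_B$ i.i.d. from $\pi_0$ or from $\pi_1$, and let the population be the uniform mixture of the copies. It lies in $\mathcal P_{n,k}$, and its popularities do not depend on the parameters.

Weights between different copies can only add loss, so $R^*$ is the average of the optimal risks of the copies. By Markov's inequality, with probability at least $0.9$ at most an $\epsilon'$ fraction of the parameters miss the designated atom. In that event,

$$R^*\le(\vartheta+2\epsilon')R^{\rm zero}\ \text{ under }\pi_0,\qquad R^*\ge(1-2\epsilon')R^{\rm zero}\ \text{ under }\pi_1 .$$

The gap exceeds $\epsilon R^{\rm zero}$. A certificate with slack $\epsilon$ therefore distinguishes the two priors, with error at most $0.2$ under each.

Now reveal each user's copy and whether that user is terminal. These labels are independent of the parameters. Suppose no copy has more than $\ell$ terminal users. Then the conditional law of the sample is a polynomial of degree at most $\ell$ in each parameter, so its average is the same under both priors.

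By a union bound, the total variation between the two sample laws is at most $B(m4^{-J}/B)^{\ell+1}$. This is at most $0.1$ when $m\le\frac1{10}4^JB^{\ell/(\ell+1)}$. Consequently,

$$m^*\ge\frac{4^J}{20K^3}\,n^{1-1/(\ell+1)}\ge e^{cK}n^{1-C/K}.$$

**Upper bounds.** If $k>n^{2/3}$, both claims follow from (8) and Lemma 4.1 with $J=Cn^{1/3}$. Assume from now on that $K=\sqrt k$.

*Step 1: a polynomial approximation.* Put $\theta=pq/k\le1/4$ and $\ell=\lceil\theta^{-1/2}\ln(6/\epsilon)\rceil$. Using the Chebyshev polynomial $T_\ell$, define $Q(z)=\sum_{a<\ell}Q_az^a$ by

$$1-zQ(z)=T_\ell(1+2\theta-2z)/T_\ell(1+2\theta).$$

Since $T_\ell(1+2\theta)\ge\frac12e^{\ell\sqrt\theta}$, we have $|1-zQ(z)|\le\epsilon/3$ on $[\theta,1]$. The roots of $1-zQ(z)$ are positive, so its coefficients alternate in sign. Evaluating at $z=-1$ gives $\sum_a|Q_a|\le7^\ell$.

For row $i$, restrict $\Sigma_{xx}$, $D$ and column $i$ of $\Sigma_{xy}$ to the inputs allowed in that row. Call the results $H_i$, $D_i$ and $c_i$. Let $W$ have rows

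$$w_i=\sum_{a<\ell}Q_a\big[(kD_i)^{-1}H_i\big]^a(kD_i)^{-1}c_i .$$

By (1), $k^{-1}D_i^{-1/2}H_iD_i^{-1/2}$ has spectrum in $[\theta,1]$. Hence $\|W-W^*\|_x\le\frac\epsilon3\|W^*\|_x$.

The matrix $P=(kD)^{-1}\Sigma$ is nonnegative and has row sums at most one. Moreover, $|W_{ij}|\le\sum_a|Q_a|(P^{a+1})_{ji}$. Each column of $W$ thus has $\ell_1$ norm at most $7^\ell$, so $\|W\|_F^2\le49^\ell n$. Substituting into (8) proves the claim without popularities.

*Step 2: an estimator.* Let $\Phi=\sum_ic_i^Tw_i$. By the normal equations, Cauchy–Schwarz and (2),

$$|\Phi-(R^{\rm zero}-R^*)|\le\epsilon R^{\rm zero}/3 .$$

Expanding gives $\Phi=\sum_{a<\ell}Q_a\Phi_{a+2}$. Here, with $i_L=i_0$,

$$\Phi_L=\sum_{i_0,\dots,i_{L-1}}\omega(i_0,\dots,i_{L-1})\,\frac{\prod_{a=1}^L\Sigma_{i_{a-1}i_a}}{\prod_{a=1}^{L-1}kd_{i_a}} .$$

The weights $\omega\in[0,1]$ are known. They consist of the factors of $p$ and $q$ in (1) and the indicators of allowed inputs. Set

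$$\Gamma=\frac{10^{\ell+1}(\ell+1)k^2}{q\epsilon},\qquad s=\frac1{\Gamma n},\qquad m_0=\big\lceil\Gamma^2n^{\ell/(\ell+1)}\big\rceil .$$

Draw $\ell+1$ batches of $m_0$ users, with empirical co-occurrence matrices $\widehat\Sigma^{(a)}$. Form $\widehat\Phi_L$ by replacing the $a$th factor $\Sigma$ by $\widehat\Sigma^{(a)}$, and deleting every term whose denominator contains a popularity below $s$. Put $\widehat\Phi=\sum_aQ_a\widehat\Phi_{a+2}$.

The only bias comes from the deletion. For $1\le a<L$, the terms of $\Phi_L$ with $i_a=j$ sum to at most

$$kd_j\sum_i(P^a)_{ji}(P^{L-a})_{ji}\le kd_j .$$

Hence $|\mathbb E\widehat\Phi-\Phi|\le7^\ell\ell kns\le q\epsilon/10$.

*Step 3: its variance.* Let $\widehat P_a$ be $(kD)^{-1}\widehat\Sigma^{(a)}$ with the rows of popularity below $s$ set to zero. For a fixed nonnegative row vector $v$, the norm $\|v\widehat P_a\|_1$ is an average of $m_0$ i.i.d. nonnegative variables. They have mean at most $\|v\|_1$ and are bounded by $\|v\|_1/s$. Thus

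$$\mathbb E\|v\widehat P_a\|_1^2\le\Big(1+\frac1{m_0s}\Big)\|v\|_1^2\le2n^{1/(\ell+1)}\|v\|_1^2. \tag{10}$$

Given all batches except batch $a$, the statistic $\widehat\Phi_L$ is an average of $m_0$ i.i.d. nonnegative terms. The term of a user $h$ is at most

$$\sum_{j,l\in h}\|e_j^T\widehat P_{a-1}\cdots\widehat P_1\|_1\;\|e_l^T\widehat P_{a+1}\cdots\widehat P_L\|_1 .$$

By independence and (10), its unconditional second moment is at most $k^42^\ell n^{\ell/(\ell+1)}$. The Efron–Stein inequality, applied to the batches, gives

$$\operatorname{Var}\widehat\Phi_L\le(\ell+1)k^42^\ell/\Gamma^2 .$$

Since $7\sqrt2<10$, the standard deviation of $\widehat\Phi$ is at most $q\epsilon/10$. By Chebyshev's inequality, $|\widehat\Phi-\mathbb E\widehat\Phi|\le q\epsilon/3$ with probability at least $0.9$.

The popularities determine $R^{\rm zero}\ge q$. Adding the three errors shows that $U=(1+\epsilon)R^{\rm zero}-\widehat\Phi$ has slack $2\epsilon$. It uses $(\ell+1)m_0\le e^{CK}n^{1-c/K}$ users. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

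## B Related Works

The hold-out model, the loss and the identities in (1) are due to Guo et al. [1], who prove upper bounds. To our knowledge, no superpolynomial lower bound was known in this model.

Shamir [6] showed that the sample complexity of linear prediction under squared loss depends on the norm of the comparator. Mourtada et al. [7] showed that nontrivial distribution-free guarantees require nonlinear predictors. We share their use of rare observations with a large effect. Their examples do not respect the hold-out structure, and the main work here is to determine how large the norm must be under that structure.

Exponentially large weights on Boolean inputs are classical [9, 10]. In particular, inverses of binary matrices can have entries of size $2^{\Theta(n\log n)}$. Those constructions rely on exact cancellation, which a random mask destroys. Our chain cancels in expectation and uses wide levels to control the variance. Its quadratic form (4) resembles Nesterov's worst-case function [11]. Lemma 4.1 adapts the exponential-weight method of Combes–Thomas and Agmon [12, 13], with log-popularity as the spatial variable.

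Kong and Valiant [8] is the closest precedent for Theorem 5.1. They estimate the optimal regression error from a sublinear sample, using polynomial approximation of the inverse covariance and unbiased moment estimates. Steps 1 and 2 follow that strategy. Their guarantee for unknown covariance assumes independent latent coordinates and a linear response with independent noise, and their lower bounds are at most linear in the dimension. We assume only a bound on history length. Our moment-matching argument follows the support-size lower bounds of [14, 15].

The regularizing effect of masking is studied in [3, 16, 17], and recovery by masked autoencoders in a structured data model is studied in [18]. Our results give the worst-case limit of that regularization for binary histories.

## C Conclusions and Discussions

In the worst case, the oracle in [1] is worth $\exp(\Theta(n^{1/3}))$ users. No choice of prior, posterior or concentration inequality lowers this exponent, and ridge regression with a second-moment bound attains it. Tight oracle-free bounds from polynomially many users require an assumption on the population. A maximum history length of $O(\ln^2n)$ is enough. A bounded mean length is not, even with known popularities.

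### C.1 Limitations

Our bounds match only up to constants in the exponent, and these constants depend on $p$ and $\epsilon$. The construction is a worst case, and we make no claim that benchmark datasets resemble it. The sublinear certificate in Theorem 5.1 bounds $R^*$ without producing a model. The lower bounds concern linear models under the unclipped squared loss of [1].

### C.2 Relationship to Ranking Metrics

For any model, the expectation of a metric with values in $[0,1]$, such as Recall@K or NDCG@K, differs by at most $e^{-cn^{1/3}}$ between the two populations of Theorem 3.2. Yet the model of Lemma 3.1(b) has nearly the smallest possible relaxed error on one, and $\Omega(n^{2/3})$ times the error of the zero matrix on the other. The agreement between relaxed error and ranking quality observed in [1] therefore depends on properties of the data beyond the hold-out model.
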